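\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Regret Bound for\\ Regional Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regional bandit the arms form groups, and one unknown parameter determines all the mean rewards of a group. The main theorem of Wang, Zhou and Shen bounds the regret of their \textsf{UCB-g} policy by a logarithmic term for each suboptimal group plus a bounded term for the optimal group. We give a short proof of this theorem with its exact constants. Both terms are reduced, along each sample path, to properties of ordinary random walks that do not involve the policy. The proof also shows that the additive terms $2/(\alpha-2)$ of the original bound can be deleted.
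\end{abstract}

\section{Introduction}

A multi-armed bandit player learns about the arms only by playing them. In the \emph{regional bandit} model of Wang, Zhou and Shen \cite{WZS}, each play is informative about a whole group of arms. Their \textsf{UCB-g} policy chooses a group by an upper confidence bound and then chooses greedily inside it. It estimates the parameter of a group from the most played arm, which we call the \emph{leader}. Their main result, \cite[Theorem~4]{WZS}, is a finite-time regret bound for this policy.

The usual way to prove such a bound is to estimate the probability of each kind of mistake in each round and to add the estimates. This is awkward for \textsf{UCB-g}, because both the identity of the leader and its sample size depend on the rewards. Hoeffding's inequality does not apply to the leader directly, and a plain union bound introduces factors that the theorem does not contain.

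We instead bound the numbers of plays along each sample path. The contributions are as follows.
\begin{enumerate}
\item For the suboptimal groups, one linear inequality bounds the number of plays by the maximum of a random walk with negative drift. The only probabilistic tool is the maximal form of Hoeffding's inequality, and only one event is estimated round by round.
\item For the optimal group, a deterministic lemma bounds the regret by the last times at which the empirical means are inaccurate. Bounded regret follows at once, and a variance bound on these times gives the stated constant.
\item We make explicit the conventions that the theorem needs, and give examples in which it fails without them.
\end{enumerate}

\section{Related Literature}

\subsection{Global and Regional Bandits}

The round-by-round analysis of UCB is that of \cite{ACF,BC}. Atan, Tekin and van der Schaar \cite{ATS} treat a single group with a weighted estimator, and obtain bounded regret by dividing time into three regimes. Singh, Liu, Sun and Shroff \cite{SLSS} treat several groups with a different policy. They use empirical process theory, and adaptive sampling costs them a factor exponential in the group size in their concentration bound. Neither result covers \textsf{UCB-g}.

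The model, the policy, the theorem and the division of the regret into two parts are from \cite{WZS}. The arXiv text from which we worked states the theorem without proof, and we have not seen any supplement or the journal version \cite{WZS2}. Our claim of simplicity is therefore made against the round-by-round method. It does not rest on a line-by-line comparison with those texts.

\subsection{Random Walk Methods}

Drawing all rewards in advance, and counting separately the rounds in which the best arm is underestimated, are standard devices \cite{LS}. So is the use of boundary crossings to analyze UCB; see for example \cite{RZ}. The last time at which a sample mean is inaccurate was studied by Robbins, Siegmund and Wendel \cite{RSW}. Our bound on its expectation, Lemma~\ref{lem:last}, combines the moment identity behind Kingman's queueing bound \cite{Kingman} with Lorden's renewal inequality \cite{Lorden}. We prove it for lack of a reference and claim no priority for it.

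\section{Problem Formulation}

There are $M$ groups. Group $m$ has $K_m$ arms and an unknown parameter $\theta_m$ in a closed interval $\Theta_m\subseteq[0,1]$. Arm $[m,k]$ returns independent, identically distributed rewards in $[0,1]$ with mean $\mu_{m,k}(\theta_m)$, where $\mu_{m,k}:\Theta_m\to[0,1]$ is known. As in \cite{WZS}, there is a single best arm $[m^*,k^*]$, with mean $\mu^*$, and every arm is best in its group for some value of the parameter. Put $\mu_m=\max_k\mu_{m,k}$ and $\Delta_m=\mu^*-\mu_m(\theta_m)$.

The regret $R(\bm\theta,T)$ is $T\mu^*$ minus the expected reward in $T$ rounds. We write it as $R_B(T)+R_C(T)$, where $R_B$ is incurred outside group $m^*$ and $R_C$ inside it.

\begin{assumption}[\cite{WZS}]\label{ass}
Each arm has constants $D_{1,m,k},D_{2,m,k}>0$ and $0<\gamma_{2,m,k}\le1<\gamma_{1,m,k}$ such that, for all $\theta,\theta'\in\Theta_m$,
\[
D_{1,m,k}|\theta-\theta'|^{\gamma_{1,m,k}}\le|\mu_{m,k}(\theta)-\mu_{m,k}(\theta')|\le D_{2,m,k}|\theta-\theta'|^{\gamma_{2,m,k}}.
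\]
\end{assumption}

Each $\mu_{m,k}$ is thus continuous and strictly monotone. The constants of group $m$ are
\[
\gamma_{1,m}=\max_k\gamma_{1,m,k},\quad
\bar D_{1,m}=\max_kD_{1,m,k}^{-1/\gamma_{1,m,k}},\quad
\gamma_{2,m}=\min_k\gamma_{2,m,k},\quad
D_{2,m}=\max_kD_{2,m,k}.
\]
Its padding function is $\psi_m^{-1}(x)=C_mx^{\xi_m}$, where $C_m=D_{2,m}\bar D_{1,m}^{\gamma_{2,m}}$ and $\xi_m=\gamma_{2,m}/(2\gamma_{1,m})$. We work with
\[
w_m(x)=\psi_m^{-1}(x^2)=C_mx^{2\xi_m},
\]
which is increasing and concave because $2\xi_m<1$.

\begin{proposition}\label{prop}
Suppose $|\mu_{m,k}(\theta)-\mu_{m,k}(\theta')|\le\eta\le1$ for one arm $k$. Then $|\theta-\theta'|\le\bar D_{1,m}\eta^{1/\gamma_{1,m}}$, and $|\mu_{m,j}(\theta)-\mu_{m,j}(\theta')|\le w_m(\eta)$ for every arm $j$ of the group.
\end{proposition}

\begin{proof}
Apply the lower bound of Assumption~\ref{ass} to $k$ and the upper bound to $j$. The exponents may be replaced by the smaller group exponents because $\eta\le1$ and $|\theta-\theta'|\le1$.
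\end{proof}

In \cite[Proposition~2]{WZS} the inverse $\mu_{m,k}^{-1}$ is taken to be defined on all of $[0,1]$. This forces $\Theta_m$ to be a closed interval. It also forces
\begin{equation}\label{eq:C}
C_m\ge1,
\end{equation}
by Proposition~\ref{prop} with $j=k$ at two parameters where the mean is $0$ and $1$. We assume only these two consequences. A value outside the range of $\mu_{m,k}$ is moved to the nearest point of the range before it is inverted, as in \cite{ATS}. This cannot increase its distance from the true mean.

\section{Algorithm and Regret Analysis}

\subsection{The \textsf{UCB-g} Policy}

In round $t\le M$ the policy plays a random arm of group $t$. From then on, the estimate $\hat\theta_m$ is obtained by applying $\mu_{m,k}^{-1}$ to the empirical mean of the leader $k$ of group $m$. In round $t>M$ the policy chooses a group with the largest \emph{index}
\[
\mu_m(\hat\theta_m)+\psi_m^{-1}\left(\frac{\alpha_m\log t}{N_m(t-1)}\right),
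\]
where $N_m(t-1)$ counts the earlier plays of group $m$. In that group it plays an arm maximizing $\mu_{m,k}(\hat\theta_m)$.

Ties between groups are broken arbitrarily. Ties inside a group, for which \cite{WZS} gives no rule, are broken by a fixed order of the arms.

\subsection{Regret Analysis}

Let $\delta>0$ be the distance from $\theta_{m^*}$ to the closed set of parameters at which some arm other than $k^*$ is best in group $m^*$. Put
\[
\varepsilon=\left(\frac{\delta}{\bar D_{1,m^*}}\right)^{\gamma_{1,m^*}},\qquad
A=\frac{K_{m^*}}{\varepsilon^2},\qquad
F(x)=\frac{2(1-e^{-2x/A})}{e^{2/A}-1}.
\]
If $K_{m^*}=1$, we set $F=0$, as in \cite[Corollary~5]{WZS}.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, if $\alpha_m>K_m$ for all $m$, then for every $T\ge2$,
\[
R_B(T)\le\sum_{m\ne m^*}\frac{\alpha_m\log T}{\psi_m(\Delta_m/2)}
\qquad\text{and}\qquad R_C(T)\le F(T).
\]
In particular, with $\alpha=\max_m2\alpha_m/K_m>2$, the bound of \cite[Theorem~4]{WZS} holds:
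\begin{equation}\label{eq:orig}
R(\bm\theta,T)\le\sum_{m\ne m^*}\left(\frac{\alpha_m\log T}{\psi_m(\Delta_m/2)}+\frac2{\alpha-2}\right)+F(T).
\end{equation}
\end{theorem}

Draw all rewards in advance, and let $S_{m,k}(s)$ be the sum of the first $s$ centered rewards of arm $[m,k]$. If $S$ is one of the walks $\pm S_{m,k}$, then for $a>0$ and $x\ge0$,
\begin{equation}\label{eq:max}
\Prob\Big(\sup_{s\ge0}\,(S(s)-as)\ge x\Big)\le e^{-8ax}.
\end{equation}
Indeed, Hoeffding's lemma \cite{Hoeffding} gives $\E e^{\lambda S(1)}\le e^{\lambda^2/8}$. So $e^{8a(S(s)-as)}$ is a nonnegative supermartingale starting at $1$, and \eqref{eq:max} is its maximal inequality.

When we consider group $m$ at the start of a round $t>M$, we write $n=N_m(t-1)$, $k$ for the leader, and $s\ge n/K_m$ for the leader's number of plays. We also write
\[
\eta=\frac{|S_{m,k}(s)|}{s}\le1,\qquad r=\sqrt{\frac{\alpha_m\log t}{n}}.
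\]
The padding in the index equals $w_m(r)$. By Proposition~\ref{prop}, every estimated mean in the group is within $w_m(\eta)$ of its true value.

\subsection{Suboptimal Groups}

Assume $M\ge2$, since otherwise $R_B=0$. Call a round $t>M$ \emph{pessimistic} if the index of group $m^*$ is below $\mu^*$.

\begin{lemma}\label{lem:pess}
Round $t$ is pessimistic with probability at most $1/(t+2)$.
\end{lemma}

\begin{proof}
Omit the subscript $m^*$. In a pessimistic round $\mu_{k^*}(\hat\theta)<\mu^*-w(r)$, so $\eta>r$. Now $\mu_{k^*}(\hat\theta)$ is a monotone function of the leader's empirical mean, and it equals $\mu^*$ when that mean is exact. Hence $S_k(s)$ has a sign $\chi_k$ that depends only on $k$.

Put $j=\lceil n/K\rceil\le s$ and $b=\sqrt{(\log t)/j}$. Since $\alpha_{m^*}>K$, we have $b<r<\eta$, and so
\[
\chi_kS_k(s)-bs/2\ge bj/2.
\]
For a fixed pair $(k,j)$, by \eqref{eq:max}, this holds for some $s$ with probability at most $e^{-2b^2j}=t^{-2}$. We have $j\ge2$, because $b<1$ and $t\ge3$. Also $K(j-1)\le n-1\le t-2$. So there are at most $t-2$ possible pairs, and $(t-2)/t^2\le1/(t+2)$.
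\end{proof}

\begin{proof}[Proof of the bound on $R_B$]
For $m\ne m^*$ define $\rho_m$ by $w_m(\rho_m)=\Delta_m/2$, and put $u_m=\alpha_m(\log T)/\rho_m^2$. Since $\rho_m^2=\psi_m(\Delta_m/2)$, the claim is that $R_B(T)\le\sum_{m\ne m^*}u_m$.

By \eqref{eq:C}, $w_m(1/2)\ge1/2$, so $\rho_m\le1/2$ and $u_m\ge4K_m\log T$. As $R_B(T)\le T$, we may assume $T>u_m$ for all $m\neq m^*$. Then $T>4\log T$, which for $T\ge2$ forces $T\ge9$. Hence $T>8K_m$.

Suppose group $m\ne m^*$ is chosen in a round $M<t\le T$ that is not pessimistic. Its index is at least $\mu^*$, so $w_m(\eta)+w_m(r)\ge2w_m(\rho_m)$. By concavity, $\eta+r\ge2\rho_m$. Substitute $r\le\rho_m/2+r^2/(2\rho_m)$ and multiply by $n/\rho_m$ to get
\begin{equation}\label{eq:linear}
n\le\frac{nr^2}{2\rho_m^2}+\frac ns\cdot\frac{|S_{m,k}(s)|-\rho_ms/2}{\rho_m}
\le\frac{u_m}2+\frac{K_mQ_m}{\rho_m},
\end{equation}
where
\[
Q_m=\max_k\,\sup_{s\ge0}\,\big(|S_{m,k}(s)|-\rho_ms/2\big)\ge0.
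\]
The right side of \eqref{eq:linear} does not depend on the round. By \eqref{eq:max} and $T>8K_m$,
\[
\E Q_m\le\int_0^\infty\min\{1,2K_me^{-4\rho_mx}\}\,dx=\frac{\log(2eK_m)}{4\rho_m}\le\frac{\log T}{4\rho_m}.
\]
Different plays of group $m$ have different values of $n$. Counting the initial play, the group is therefore played at most $1+3u_m/4$ times in expectation outside pessimistic rounds.

By Lemma~\ref{lem:pess}, the expected number of pessimistic rounds is at most
\[
\sum_{t=3}^T\frac1{t+2}\le\log\frac{T+2}4\le\log T-1\le\sum_{m\ne m^*}\left(\frac{u_m}4-1\right).
\]
Each play costs at most $1$, so adding these counts proves the claim.
\end{proof}

\subsection{The Optimal Group}

Omit the subscript $m^*$, and assume $K\ge2$, since otherwise $R_C=0$. Let $N_k$ be the number of plays of arm $k$. Put $g_k=\mu^*-\mu_k(\theta)$, $g=\max_kg_k$, and
\[
L_k=\sup\{s\ge0:|S_k(s)|\ge\varepsilon s\},\qquad L_*=L_{k^*}.
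\]

\begin{lemma}\label{lem:path}
On every sample path, at time $T$,
\[
\sum_kg_kN_k\le g+\sum_{k\ne k^*}\big(g_kL_*+(g_k+g)L_k\big).
\]
\end{lemma}

\begin{proof}
Consider only the plays of this group. If an arm is played and is not then the leader, the leader and the estimate have not changed, so the same arm is played next. Thus the policy leaves an arm only when that arm leads.

If the leader $k$ has $N_k>L_k$, then $|\hat\theta-\theta|<\delta$ by Proposition~\ref{prop}, so $k^*$ is played next. If also $N_k>L_*$, then $k^*$ is played until it leads. At that point its count exceeds $L_*$, so it is played forever. Consequently,
\begin{equation}\label{eq:lead}
\text{while a suboptimal play is still to come, the leader $k$ has $N_k\le\max\{L_*,L_k\}$.}
\end{equation}

Let $j$ be the last suboptimal arm played by time $T$; if there is none, we are done. Any other suboptimal arm $k$ that was played led just after its final play, so $N_k\le L_*+L_k$ by \eqref{eq:lead}. Just before the final play of $j$, its count was zero or at most that of the leader. So $N_j\le1+L_*+\sum_{k\ne k^*}L_k$, again by \eqref{eq:lead}. Multiply by the gaps and add.
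\end{proof}

By \eqref{eq:max}, $\Prob(L_k\ge s)\le2e^{-2\varepsilon^2s}$. So $R_C$ is bounded, and the $O(\log T)$ form of the theorem is already proved. The rest of this subsection obtains the exact term $F(T)$.

We use Lorden's inequality \cite{Lorden} in its renewal form. Let $I,I_1,I_2,\dots$ be nonnegative and i.i.d., with mean $a>0$ and finite variance. Then
\begin{equation}\label{eq:lorden}
H(x):=\sum_{i\ge0}\Prob(I_1+\dots+I_i\le x)\le\frac xa+\frac{\E I^2}{a^2}\qquad(x\ge0).
\end{equation}
The definition gives $H(x)=0$ for $x<0$, and $H(x)-\E H(x-I)=\mathbf 1\{x\ge0\}$ for all real $x$.

\begin{lemma}\label{lem:last}
Let $S$ be one of the walks $\pm S_k$, with step variance $\sigma^2$, and let $a>0$. Then $L=\sup\{s\ge0:S(s)\ge as\}$ satisfies $\E L\le\sigma^2/a^2$.
\end{lemma}

\begin{proof}
Let $Y_s=S(s)-as$, and let $U$ be distributed as $Y_1$ and $W$ as $\max_{s\ge0}Y_s$, with $Y,U,W$ independent. By \eqref{eq:max}, $W$ has finite moments. Write $W+U=W'-I$ as the difference of its positive and negative parts. Conditioning on the first step shows that $W'$ has the law of $W$. Comparing first and second moments therefore gives Kingman's identities
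\[
\E I=a,\qquad 2a\,\E W+\E I^2=\sigma^2+a^2.
\]
Define $H$ from this $I$, and put $G(x)=\E H(x+W)\ge0$. Since $W'=0$ whenever $I>0$,
\[
G(x)-\E G(x+U)=\E[H(x+W')-H(x+W'-I)]=\E[H(x)-H(x-I)]=\mathbf 1\{x\ge0\}.
\]
By the Markov property at time $s$, it follows that
\[
\Prob(L\ge s)=\Prob(Y_s+W\ge0)=\E G(Y_s+W)-\E G(Y_{s+1}+W).
\]
The sum over $s\ge0$ telescopes, and \eqref{eq:lorden} gives
\[
1+\E L\le\E G(W)\le\frac{2\,\E W}a+\frac{\E I^2}{a^2}=1+\frac{\sigma^2}{a^2}.\qedhere
\]
\end{proof}

The remaining numerical facts are collected in one lemma.

\begin{lemma}\label{lem:num}
Let $0\le q\le p\le1$, $A\ge2$ and $x\ge0$. Then
\begin{enumerate}
\item[(a)] $(p-q)p(1-p)+(2p-q)q(1-q)\le0.39$;
\item[(b)] $F(x)\ge\min\{x,\,0.78A-2\}$;
\item[(c)] $F(x)\ge\frac12\min\{x,A\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $v=1-p$ and $c=(1-q)(1-2q)$, the left side equals $q(1-q)(2-q)+cv-(1+p-q)v^2$. Writing $z=q-0.4\in[-0.4,0.6]$, this is at most
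\[
q(1-q)(2-q)+c^2/4=0.3876-0.004z-z^2(1.19+0.4z-z^2)<0.39.
\]

(b) $F$ is increasing and concave with $F(0)=0$. So it suffices to show $F(B)\ge B$ when $B=0.78A-2>0$. Put $y=B/A\in(0,0.78)$. Since $2/(e^{2/A}-1)=\coth(1/A)-1\ge A-1$,
\[
F(B)/A\ge(1-1/A)(1-e^{-2y})=\tfrac12(1.22+y)(1-e^{-2y}).
\]
The last expression is concave for $y\ge0$. It is at least $y$ at $y=0$ and at $y=0.78$, because $e^{-1.56}<0.22$. Hence it is at least $y$ in between.

(c) Likewise it suffices to show $F(A)\ge A/2$. This follows from $e^{2/A}-1\le2(e-1)/A$ and $(1-e^{-2})/(e-1)>1/2$.
\end{proof}

\begin{proof}[Proof of the bound on $R_C$]
A reward in $[0,1]$ with mean $q$ has variance at most $q(1-q)$. Lemma~\ref{lem:last}, applied to both signs, gives $\E L_k\le2q(1-q)/\varepsilon^2$ for $q=\mu_k(\theta)$. Take expectations in Lemma~\ref{lem:path}, and use $g\le\mu^*$ and Lemma~\ref{lem:num}(a) with $p=\mu^*$:
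\[
R_C(T)\le1+0.78\,(K-1)/\varepsilon^2.
\]
If $\varepsilon\le1/2$, then $A\ge8$ and the right side is at most $0.78A-2$. Since also $R_C(T)\le T$, Lemma~\ref{lem:num}(b) gives the claim.

Now let $\varepsilon>1/2$. Take a parameter $\theta'\in\Theta$ at distance $\delta$ from $\theta$. By continuity, $k^*$ is still a best arm at $\theta'$. By Proposition~\ref{prop}, every mean moves by at least $\varepsilon$ between $\theta$ and $\theta'$. Hence $\varepsilon\le1$, so $A\ge2$, and every mean crosses $1/2$. An arm with $g_k>1/2$ would then overtake $k^*$, so $g\le1/2$.

Moreover, an empirical mean can now err by $\varepsilon$ in only one direction, so Lemma~\ref{lem:last} gives $\E L_k\le1/(4\varepsilon^2)$. By Lemma~\ref{lem:path},
\[
R_C(T)\le\frac12+\frac{3(K-1)}{8\varepsilon^2}\le\frac A2.
\]
Since also $R_C(T)\le T/2$, Lemma~\ref{lem:num}(c) gives the claim. This completes the proof of Theorem~\ref{thm}.
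\end{proof}

\section{Necessity of the Conventions}

The examples in this section are not used in the proof. They show that \eqref{eq:orig} itself can fail if we drop the condition $T\ge2$, the normalization \eqref{eq:C}, or all restrictions on ties inside a group.

\paragraph{Horizon and normalization.}
Take two groups of one arm each, with $\mu_1(\theta)=c\theta$, $\theta_1=0$, $\mu_2(\theta)=\theta$, $\theta_2=1$ and $\alpha_1=\alpha_2=3$, where $0<c\le1$. For group~1 use $D_1=D_2=c$, $\gamma_1=2$ and $\gamma_2=1$, so that $C_1=\sqrt c$. The first round costs $1$, while the right side of \eqref{eq:orig} is $48c^2\log T+1/2$. So the bound fails at $T=1$, and it fails at any fixed $T$ when $c$ is small. Without \eqref{eq:C}, our proof still works with $\min\{\rho_m,1/2\}$ in place of $\rho_m$. It then gives Theorem~\ref{thm} with $\min\{\psi_m(\Delta_m/2),1/4\}$ in the denominators.

\paragraph{Ties.}
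Take one group of Bernoulli arms with $\mu_1(\theta)=\theta$, $\mu_k(\theta)=1-\theta$ for $2\le k\le K$, and $\theta=3/4$. With $D_1=1$ and $\gamma_1=2$ we have $F(T)\le256K$. Break ties for the leader by the highest empirical mean. Break greedy ties in favor of the least played of the arms $2,\dots,K$, and then by the highest empirical mean.

Let $\ell=\lfloor\log_4(K-2)\rfloor$. With probability at least $(1-e^{-1})/8$, the first play is suboptimal and returns $1$, and the rewards of another suboptimal arm begin with $\ell$ ones. On this event the leader's empirical mean stays at least $1/2$ while the policy sweeps $\ell$ times through the arms $2,\dots,K$. The regret at $T=(K-1)\ell$ is therefore $\Omega(K\log K)$, which exceeds $F(T)$ for large $K$.

The fixed order matters only for the constant term. The bound on $R_B$ does not use it, and under any rule for ties each suboptimal arm of the optimal group has $N_k\le1+\max_iL_i$.

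\section{Conclusion}

We have derived the regret bound of \textsf{UCB-g} from two inequalities that hold along each sample path: \eqref{eq:linear} for the choice of group and Lemma~\ref{lem:path} for the choice of arm. Their right sides involve only random walks with independent steps, so they need no concentration inequality for the adaptively chosen leader. Together with a count of the pessimistic rounds, they give the bound of \cite{WZS} without its terms $2/(\alpha-2)$.

\end{document}
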